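\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{\bf Localized Receptive Fields on Arbitrary Manifolds:\\ Nonnegative Similarity Matching versus Its Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
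\maketitle

\begin{abstract}
Nonnegative similarity matching is a model of how rectifying neurons learn to tile a data manifold with localized receptive fields. It is also a standard factorized solver for the semidefinite relaxation of k-means. Its optimal solutions on manifolds have been understood only in symmetric cases, and it has been open whether they solve the semidefinite program. We settle both problems. For an arbitrary data set, every optimal receptive field lies in a ball whose radius is bounded by a nearest-neighbor distance, up to an absolute constant. For samples from a compact $d$-dimensional manifold with density $p$, all but a vanishing fraction of the fields converge to one shape, a truncated paraboloid. We find their radius, which is proportional to $p^{-1/(d+2)}$, their spatial distribution, and the optimal cost, all with exact constants. The semidefinite relaxation behaves differently on every such manifold. Its value is smaller by a constant factor, its solutions are not completely positive, and they keep positive mass beyond any fixed multiple of the natural bandwidth.
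\end{abstract}

\section{Introduction}

Learning a useful representation of data that lie on a manifold is a basic task for both artificial and biological networks. Many neurons, such as hippocampal place cells, respond only to a small patch of the stimulus space, and together these patches cover the space. Sengupta, Tepper, Pehlevan, Genkin and Chklovskii~\cite{Sengupta18} proposed that such receptive fields follow from two principles: (i) similar inputs should have similar outputs; (ii) the outputs are nonnegative. The resulting optimization problems are known as nonnegative similarity matching. For symmetric manifolds with the uniform distribution, such as the ring and the sphere, they computed optimal solutions and found localized fields. For general manifolds their evidence is numerical. Without symmetry, each data point carries its own unknown Lagrange multiplier, and the shape of a field depends on these multipliers.

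The same problem appears in clustering. The Peng--Wei relaxation of k-means~\cite{PengWei07} is a semidefinite program (SDP) in a nonnegative matrix $Z$ of trace $K$. A common way to solve it at scale is to write $Z=YY^\top$ with $Y\geq0$~\cite{Kulis07,Zhuang24,Xu25}, which gives a nonnegative similarity matching problem. When the data form $K$ well-separated clusters, the SDP returns the planted partition~\cite{Awasthi15,Iguchi17,Li20,ChenYang21}, and the factorization loses nothing. The statistical guarantees in~\cite{Zhuang24,Xu25} concern this regime.

Tepper, Sengupta and Chklovskii~\cite{Tepper18} discovered that for larger $K$ the same SDP, which they call NOMAD, learns manifolds. In their experiments it connects each point to a local patch and has zeros elsewhere. They asked whether its solution is completely positive, that is, of the form $YY^\top$ with $Y\geq0$, and they confirmed this on the ring for very small and very large $K$. A positive answer in general would justify both the factorized solver and the use of the SDP as a convex model of rectifying neurons.

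Two questions thus remain. What are the optimal receptive fields on a manifold without symmetry? And does the semidefinite relaxation describe them?

We answer both. Our localization bound is deterministic and does not depend on any dimension. On a sampled manifold we identify the limiting shape, size and distribution of the fields, for every sequence of nearly optimal networks. The answer to the second question is negative for every manifold and every density in our model, once the resolution is fine enough. Nonnegative factors of any width miss the SDP value by a constant factor.

Several ingredients are classical. The dual certificate in Section~\ref{ss:local} has the form used to prove exactness of the relaxation for k-means~\cite{Iguchi17,Li20} and for graph cuts~\cite{LingStrohmer20}. In those works the primal solution is known and the certificate is constructed. Here both are unknown, and we bound the certificate entrywise. The limiting shape is the Epanechnikov kernel~\cite{Epanechnikov69}, and the density exponent is the one in Zador's quantization theorem~\cite{Zador82}. The limit of the SDP is a linear program over positive definite functions, of the type used by Cohn and Elkies~\cite{CohnElkies03}. The last step in its analysis is a Fourier counterpart of Rankin's bound on pairwise obtuse vectors~\cite{Rankin55} and of its robust version due to Balla~\cite{Balla23}.

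\subsection{Organization of the paper}
Section~\ref{s:setup} introduces the optimization problems and the data model. The main theorems are in Section~\ref{s:main}. Section~\ref{s:examples} contains two examples and two open problems. All proofs are in Section~\ref{s:proofs}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\one$ for the all-ones vector, and $s_+=\max\{s,0\}$. For matrices, $\lag A,Z\rag=\Tr(A^\top Z)$, $Z\succeq0$ means positive semidefinite, and $Z\geq0$ means entrywise nonnegative. The unit ball of $\RR^d$ has volume $\omega_d$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi \mathrm{i}\, x\cdot\xi}\dd x$. A radial function is also regarded as a function of the norm of its argument. Constants in $O(\cdot)$ and $\gtrsim$ may depend on the manifold and the density, but not on the sample size.

\section{Similarity matching and its relaxation}\label{s:setup}

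\subsection{Three optimization problems}
Let $x_1,\dots,x_N\in\RR^q$ and $D_{ij}=\|x_i-x_j\|^2$. A network of width $m$ is a matrix $Y\in\RR^{N\times m}$ with $Y\geq0$. Its column $Y_t$ lists the responses of neuron $t$. Discarding zero columns, we put
\[
w_t=(\one^\top Y_t)^2,\qquad y_t=\frac{Y_t}{\one^\top Y_t},\qquad\text{so that}\qquad YY^\top=\sum_t w_t\,y_ty_t^\top .
\]
We call the probability vector $y_t$ the \emph{field} of the neuron and $w_t$ its \emph{weight}. A probability vector $y$ has centroid $c(y)=\sum_iy(i)x_i$ and variance $\sigma^2(y)=\sum_iy(i)\|x_i-c(y)\|^2$. These satisfy
\begin{equation}\label{eq:var}
(Dy)_i=\|x_i-c(y)\|^2+\sigma^2(y),\qquad y^\top Dy=2\sigma^2(y).
\end{equation}

Our main object is the problem
\begin{equation}\label{prog:nsm}
\min_{Y\geq0}\ \lag D,YY^\top\rag\quad\text{s.t.}\quad YY^\top\one=\one,\quad \Tr(YY^\top)=K,
\end{equation}
where $1<K<N$ sets the resolution; see~\cite{Kulis07,Tepper18,Sengupta18}. Its semidefinite relaxation is
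\begin{equation}\label{prog:sdp}
\min_Z\ \lag D,Z\rag\quad\text{s.t.}\quad Z\succeq0,\quad Z\geq0,\quad Z\one=\one,\quad\Tr(Z)=K.
\end{equation}
The neural network of~\cite{Sengupta18} is derived from a version that bounds the response to each input. For a threshold $\tau>0$, it reads
\begin{equation}\label{prog:norm}
\max_{Y\geq0}\ \lag\tau^2\one\one^\top-D,YY^\top\rag\quad\text{s.t.}\quad (YY^\top)_{ii}\leq1\ \text{ for all } i.
\end{equation}
In~\cite{Sengupta18} this objective is written with inner products. The two forms agree for inputs of unit norm.

\subsection{The manifold model}\label{ss:model}
Let $S\subset\RR^q$ be a compact $C^1$ submanifold of dimension $d\geq1$ without boundary. The data occupy a compact set $\M\subseteq S$. We assume that the boundary $\partial\M$ of $\M$ in $S$ has zero volume, and that $\vol(\M\cap B(x,r))\gtrsim r^d$ for $x\in\M$ and $r\leq1$. This covers $\M=S$. It also covers smooth compact manifolds with boundary and bounded Lipschitz domains, which can be placed in such an $S$ after adding one ambient coordinate.

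Let $p$ be continuous and positive on $S$, with $\int_\M p=1$. The points $x_1,x_2,\dots$ are drawn independently from the density $p$ on $\M$. Define
\[
g(\xi)=(1-\|\xi\|^2)_+,\qquad \gamma=\int_{\RR^d}g=\frac{2\omega_d}{d+2},\qquad \kappa=\frac{4}{(d+4)\gamma},\qquad \Theta=\int_\M p^{\frac d{d+2}}.
\]
Integration in polar coordinates gives $\int_{\RR^d} g^2=4\gamma/(d+4)$ and $\int_{\RR^d}\|\xi\|^2g=d\gamma/(d+4)$.

Each problem has a bandwidth $h$ and a radius function $R$ on $S$:
\begin{align}
&\text{for \eqref{prog:nsm} and \eqref{prog:sdp}:}&& h=K^{-1/d},\qquad R(x)=h\,(\kappa\Theta)^{1/d}\,p(x)^{-\frac1{d+2}};\label{def:R}\\
&\text{for \eqref{prog:norm}:}&& h=R(x)=\tau\sqrt{\frac{d+4}{2d+4}}.\label{def:R2}
\end{align}
The parameters $K$ and $\tau$ depend on $N$, and we assume throughout that
\begin{equation}\label{eq:regime}
h\to0,\qquad Nh^d/\log N\to\infty .
\end{equation}
For \eqref{prog:nsm} and \eqref{prog:sdp} this means $1\ll K\ll N/\log N$. A sequence of feasible points is \emph{nearly optimal} if its objective value is $1+o(1)$ times the optimal value. For \eqref{prog:nsm} and \eqref{prog:norm}, the optimal value is taken over all widths.

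Put $n(z)=Np(z)R(z)^d$. The \emph{template} centered at $z\in S$ is the vector with entries
\[
b_z(i)=\frac1{\gamma\, n(z)}\left(1-\frac{\|x_i-z\|^2}{R(z)^2}\right)_+ .
\]
Given a field $y$, let $z=z(y)$ be a point of $S$ nearest to $c(y)$, and set
\[
\err(y)=\min\big\{1,\ n(z)\,\|y-b_z\|^2\big\}.
\]
Away from the boundary $n(z)\|b_z\|^2\to\kappa$, so $\err(y)$ is a relative squared error.

\section{Main results}\label{s:main}

\subsection{Optimal receptive fields}
The first theorem makes no assumption about how the data were generated.

\begin{theorem}[\bf Localization for arbitrary data]\label{thm:local}
Suppose that every ball $B(x_i,r)$ contains at least $13N/K$ data points, and let $m\geq N+2$. There exist $\lambda\geq0$ and $\alpha\in[0,6r^2]^N$ such that every field $y$ of every minimizer of \eqref{prog:nsm} satisfies
\begin{equation}\label{eq:rect}
\lambda\, y(i)=\Big(\alpha_i+\tfrac\lambda2\|y\|^2-\|x_i-c(y)\|^2\Big)_+,\qquad 1\leq i\leq N.
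\end{equation}
Moreover, $y(i)=0$ whenever $\|x_i-c(y)\|>\sqrt{12}\,r$.
\end{theorem}

In particular, $(YY^\top)_{ij}=0$ whenever $\|x_i-x_j\|>7r$. In the manifold model one can take $r=O(K^{-1/d})$, by Lemma~\ref{lem:count}(a) and the volume bound on $\M$. The next theorem describes the fields at this scale, and it applies to much narrower networks.

\begin{theorem}[\bf Shape, size and distribution of the fields]\label{thm:shape}
In the manifold model, the following statements about \eqref{prog:nsm} hold almost surely.
\begin{enumerate}
\item[(i)] The optimal value is $(C_d+o(1))\,\Theta^{1+2/d}NK^{-2/d}$, where
\[
C_d=\frac{2d}{d+4}\,\kappa^{2/d}.
\]
\item[(ii)] Every nearly optimal sequence satisfies $\frac1N\sum_tw_t\err(y_t)\to0$. Here $\sum_tw_t=N$.
\item[(iii)] For every nearly optimal sequence and every continuous function $\phi$ on $S$,
\[
\frac1K\sum_t\|Y_t\|^2\,\phi(z(y_t))\longrightarrow\frac1\Theta\int_\M\phi\,p^{\frac d{d+2}}.
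\]
\item[(iv)] A nearly optimal sequence of widths $m=m_N$ exists if and only if $m/K\to\infty$.
\end{enumerate}
\end{theorem}

Thus parts (ii) and (iii) hold for all minimizers of width $m$ as soon as $m/K\to\infty$. Outside a set of neurons of vanishing relative weight, every field is close to a truncated paraboloid of radius $R(z)$. Curvature and topology do not enter the limit. Problem \eqref{prog:norm} produces the same shape, with a radius that ignores the density.

\begin{theorem}[\bf Bounded responses]\label{thm:norm}
In the manifold model, the following statements about \eqref{prog:norm} hold almost surely. The optimal value is $(\gamma+o(1))N^2h^{d+2}\int_\M p^2$. Maximizers of width $m$ are nearly optimal if $mh^d\to\infty$. Every nearly optimal sequence satisfies
\[
\frac{\sum_tw_t\err(y_t)}{\sum_tw_t}\longrightarrow0 .
\]
\end{theorem}

\subsection{The semidefinite relaxation}
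Let $\F$ be the set of continuous radial probability densities $f$ on $\RR^d$ with $\widehat f\geq0$ and $m_2(f):=\int\|x\|^2f<\infty$. Define
\[
J(f)=f(0)^{2/d}\,m_2(f),\qquad C_d^*=\inf_{f\in\F}J(f).
\]
The function $f_0=\gamma^{-2}g*g$ belongs to $\F$. It has $f_0(0)=\kappa$ and $m_2(f_0)=2d/(d+4)$, so that $J(f_0)=C_d$.

\begin{theorem}[\bf The relaxation is neither tight nor local]\label{thm:sdp}
For every $d\geq1$ we have $C_d^*<C_d$. In the manifold model, the following statements about \eqref{prog:sdp} hold almost surely.
\begin{enumerate}
\item[(i)] The optimal value is $(C_d^*+o(1))\,\Theta^{1+2/d}NK^{-2/d}$. Hence, for all large $N$, no minimizer is completely positive.
\item[(ii)] For every nearly optimal sequence $Z$ and every constant $T$,
\[
\liminf_{N\to\infty}\ \frac1N\sum_{i,j:\ \|x_i-x_j\|>TK^{-1/d}}Z_{ij}>0 .
\]
\end{enumerate}
\end{theorem}

Part (i) answers the question of~\cite{Tepper18}. The limiting ratio of the two optimal values depends only on $d$, and no increase in the width of the factorization changes it. Part (ii) contrasts with Theorem~\ref{thm:local}: nonnegativity of $Y$ confines the optimal kernel to the scale $K^{-1/d}$, whereas nonnegativity of $Z$ does not. The distant mass is $O(T^{-2})$ by part (i) and Markov's inequality, so the solution can still look local in a plot.

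\section{Examples and open problems}\label{s:examples}

\subsection{The ring}
Place $N$ equispaced points on the unit circle, as in~\cite{Tepper18}. Our proofs use randomness only through Lemma~\ref{lem:count}. On the ring that lemma is a statement about Riemann sums, so Theorems~\ref{thm:shape} and~\ref{thm:sdp} hold whenever $1\ll K\ll N$. Since $\|x-z\|^2=2-2\cos\theta$ for points at angle $\theta$, the template is the truncated cosine found in~\cite{Sengupta18}. We have $\kappa=3/5$, $R=6\pi/(5K)$ and $C_1=18/125$. A partition into $K$ equal arcs gives the larger constant $1/6$, and the SDP gives a constant below $18/125$. Complete positivity therefore fails even in this symmetric example.

\subsection{A planar arena}
Let $\M$ be a planar domain, visited with density $p$. Then $C_2=8/(9\pi)$. Under \eqref{prog:nsm}, a region that is visited sixteen times as often gets fields of half the radius, and four times as much squared activity per unit area. Under \eqref{prog:norm}, the limiting radius is $\sqrt3\,\tau/2$ everywhere. The two objectives give the same family of fields on uniform data, but different fields on nonuniform data.

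\subsection{Open problems}
Theorems~\ref{thm:shape}--\ref{thm:sdp} are asymptotic and concern nearly optimal solutions. They do not evaluate $C_d^*$, and they do not address training dynamics.

\begin{open}
Determine $C_1^*$ and the decay rate of the minimizers of $J$.
\end{open}
\begin{open}
Does the online network of~\cite{Sengupta18} reach a nearly optimal solution of \eqref{prog:norm} when $mh^d\to\infty$?
\end{open}

\section{Proofs}\label{s:proofs}

We first prove Theorem~\ref{thm:local} by duality. For the other theorems we construct feasible matrices, prove a stability inequality for a single field, and analyze the functional $J$.

\subsection{Proof of Theorem~\ref{thm:local}}\label{ss:local}

\paragraph{Step 1: The dual certificate.}
Apply Carath\'eodory's theorem for cones to the vectors $(yy^\top\one,\|y\|^2,y^\top Dy)\in\RR^{N+2}$. It shows that a minimizer of width $m\geq N+2$ is optimal among all widths.

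Let $V(b,k)$ be the infimum of $\lag D,Z\rag$ over completely positive $Z$ with $Z\one=b$ and $\Tr(Z)=k$. This function is convex, nonnegative and positively homogeneous. Mixtures of $\diag(b)$ and $bb^\top/\one^\top b$ show that it is finite near $(\one,K)$. It therefore has a subgradient $(2\alpha,-\lambda)$ at this point. By homogeneity,
\[
V(b,k)\geq2\alpha^\top b-\lambda k,\quad\text{with equality at }(\one,K).
\]
Since $V(\one,N)=0$, we get $\lambda(N-K)\geq V(\one,K)\geq0$, so $\lambda\geq0$. Put
\[
H=D+\lambda I-\alpha\one^\top-\one\alpha^\top .
\]
Then $y^\top Hy\geq0$ for every $y\geq0$, and $\lag H,Z\rag=0$ for every optimal $Z=YY^\top$. Each field $y$ of $Y$ thus minimizes $y^\top Hy$ over the nonnegative orthant, with value zero. Consequently $Hy\geq0$, with equality on the support of $y$. By \eqref{eq:var},
\begin{equation}\label{eq:Hy}
(Hy)_i=\|x_i-c(y)\|^2+\sigma^2(y)+\lambda y(i)-\alpha_i-\alpha^\top y .
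\end{equation}
The identity $y^\top Hy=0$ reads $\alpha^\top y-\sigma^2(y)=\frac\lambda2\|y\|^2$, and \eqref{eq:rect} follows. Summing over the neurons also shows that $HZ\geq0$ and that $HZ$ has zero diagonal.

\paragraph{Step 2: A lower bound for $\alpha$.}
The $j$-th column of $Z$ is a probability vector. Let $c_j$ and $\sigma_j^2$ be its centroid and variance, and put $\theta_j=(Z\alpha)_j-\sigma_j^2$. The inequality $(HZ)_{ij}\geq0$ becomes
\begin{equation}\label{eq:HZ}
\alpha_i\leq\|x_i-c_j\|^2+\lambda Z_{ij}-\theta_j,\quad\text{with equality if }i=j.
\end{equation}
Testing the quadratic form of $H$ on this column gives $\theta_j\leq\frac\lambda2(Z^2)_{jj}$. The matrix $Z$ is stochastic and positive semidefinite, so $Z^2\preceq Z$. Therefore
\begin{equation}\label{eq:alow}
\alpha_j\geq\|x_j-c_j\|^2+\tfrac\lambda2Z_{jj}\geq0 .
\end{equation}

\paragraph{Step 3: An upper bound for $\alpha$.}
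Let $\rho^2=\max\{r^2,\lambda K/(13N)\}$. Fix $i$ and let $\Gamma=\{j:\|x_i-x_j\|\leq r\}$, so that $\lambda/|\Gamma|\leq\rho^2$. For $j\in\Gamma$, \eqref{eq:HZ} and \eqref{eq:alow} give
\[
\alpha_i-\alpha_j\leq\|x_i-c_j\|^2-\|x_j-c_j\|^2+\lambda Z_{ij}\leq\rho^2+2\rho\sqrt{\alpha_j}+\lambda Z_{ij}.
\]
Let $\bar\alpha$ be the average of $\alpha$ over $\Gamma$. Testing $H$ on the uniform distribution on $\Gamma$ gives $\bar\alpha\leq r^2+\lambda/(2|\Gamma|)\leq\frac32\rho^2$. Now average the last display over $j\in\Gamma$. By Jensen's inequality and $\sum_jZ_{ij}=1$,
\[
\alpha_i\leq\bar\alpha+\rho^2+2\rho\sqrt{\bar\alpha}+\rho^2\leq\big(\tfrac72+\sqrt6\big)\rho^2\leq6\rho^2 .
\]
Summing \eqref{eq:alow} over $j$ yields $\lambda K\leq12N\rho^2$, which forces $\rho=r$. Finally, if $y(i)>0$, then \eqref{eq:Hy} vanishes, and so $\|x_i-c(y)\|^2\leq\alpha_i+\alpha^\top y\leq12r^2$. \qed

\subsection{Notation and preliminaries}\label{ss:prelim}

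Let $\T_z$ be the linear tangent space of $S$ at $z$. Call a family of functions on $\RR^q$ \emph{admissible} if it is uniformly bounded, uniformly equicontinuous and supported in a common ball.

\begin{lemma}\label{lem:count}
Almost surely, the empirical measure of the data converges weakly to the law of $x_1$, and the following holds for every admissible family. Uniformly over its members $\phi$ and over $z\in S$,
\begin{align*}
\text{\rm(a)}&\quad \frac1{Nh^d}\sum_i\phi\Big(\frac{x_i-z}h\Big)=\frac{p(z)}{h^d}\int_\M\phi\Big(\frac{x-z}h\Big)\dd x+o(1),\\
\text{\rm(b)}&\quad \frac1{h^d}\int_S\phi\Big(\frac{x-z}h\Big)\dd x=\int_{\T_z}\phi+o(1).
\end{align*}
\end{lemma}
\begin{proof}
The first claim is the strong law of large numbers. Since $S$ is compact and $C^1$, within distance $O(h)$ of $z$ it is a graph over $\T_z$ with slope $o(1)$, uniformly in $z$. The projection onto $z+\T_z$ moves these points by $o(h)$ and has Jacobian $1+o(1)$. This proves (b).

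For (a), fix an integer $l$ and divide $\RR^q$ into cubes of side $h/l$. Only $O(h^{-d})=O(N)$ cubes meet $S$, and each has probability $O(h^d)$. By Bernstein's inequality, the number of points in a cube deviates from its mean by more than $\eta Nh^d$ with probability at most $2e^{-cNh^d}$, where $c=c(l,\eta)>0$. By \eqref{eq:regime} and the Borel--Cantelli lemma, almost surely the largest deviation is $o(Nh^d)$ for every $l$. For fixed $l$, the support of $\phi((\cdot-z)/h)$ meets a bounded number of cubes. Replace this function by a constant on each cube, use the continuity of $p$, and let first $N$ and then $l$ tend to infinity.
\end{proof}

From now on we work on this event, and all arguments are deterministic. Let $R/h$ be any fixed positive continuous function on $S$, let $n=NpR^d$, and write $R_i=R(x_i)$ and $n_i=n(x_i)$. The functions $R$ and $n$ change by a factor $1+o(1)$ over distances $O(h)$. Lemma~\ref{lem:count} shows that a ball of radius $O(h)$ contains $O(Nh^d)$ data points. It also shows that, uniformly over admissible families,
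\begin{equation}\label{eq:count}
\frac1{n(z)}\sum_i\phi\Big(\frac{x_i-z}{R(z)}\Big)\leq\int_{\T_z}\phi+o(1)\qquad\text{if }\phi\geq0 .
\end{equation}
Call $z$ \emph{interior} if $S\cap B(z,Lh)\subseteq\M$, where the constant $L$ is large enough for the family at hand. For interior $z$, \eqref{eq:count} holds with equality and for $\phi$ of any sign.

The non-interior points of $\M$ lie within $O(h)$ of $\partial\M$. Any $O(h)$-neighborhood of this compact null set has volume $o(1)$. Hence the non-interior points of $\M$ meet only $o(h^{-d})$ cubes of a grid of side $h$, and only $o(N)$ data points are non-interior.

\begin{lemma}\label{lem:kernel}
Let $u$ be a continuous radial function on $\RR^d$ that vanishes outside $B(0,T)$, and let $\eps=\eps_N\to0$. There is a matrix $U$ with $O((\eps h)^{-d})$ columns, nonnegative if $u\geq0$, such that $W^u=UU^\top$ satisfies
\[
W^u_{ij}=(u*u)\big(\|x_i-x_j\|/R_i\big)+o(1)
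\]
uniformly in $i,j$. For large $N$, we have $W^u_{ij}=0$ whenever $\|x_i-x_j\|>3TR_i$.
\end{lemma}
\begin{proof}
Take a maximal $\eps h$-separated set $\{z_l\}$ in $S$, with Voronoi cells $V_l\subseteq S$, and put
\[
U_{il}=\big(\vol(V_l)/R(z_l)^d\big)^{1/2}\,u\big(\|x_i-z_l\|/R(z_l)\big).
\]
The claim about the support is immediate. For the remaining pairs, $e=(x_j-x_i)/R_i$ is bounded and lies within $o(1)$ of $\T_{x_i}$. By uniform continuity and Lemma~\ref{lem:count}(b),
\[
W^u_{ij}=\frac1{R_i^{d}}\int_Su\Big(\frac{\|z-x_i\|}{R_i}\Big)u\Big(\frac{\|z-x_j\|}{R_i}\Big)\dd z+o(1)=\int_{\T_{x_i}}u(\|\xi\|)\,u(\|\xi-e\|)\dd\xi+o(1).
\]
The last integral is $(u*u)(\|e\|)+o(1)$.
\end{proof}

\subsection{Construction of feasible points}

Call $f\in\F$ \emph{realizable} if $f=u*u+v*v$, where $u$ and $v$ are continuous, radial and compactly supported, $v\geq0$, and one of the following holds:
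\begin{itemize}
\item $u=0$;
\item for some $T$, the function $u$ vanishes outside $B(0,T)$, and $f>0$ on $B(0,3T)$.
\end{itemize}
For example, $f_0$ is realizable with $u=0$ and $v=g/\gamma$.

\begin{proposition}\label{prop:upper}
If $f$ is realizable, the value of \eqref{prog:sdp} is at most $(J(f)+o(1))\Theta^{1+2/d}Nh^2$. If $u=0$ and $m/K\to\infty$, the same bound holds for \eqref{prog:nsm} with width $m$.
\end{proposition}
\begin{proof}
Fix $s>0$. In this proof we use the radius $R=h\,(f(0)\Theta/s)^{1/d}p^{-1/(d+2)}$. The matrix $W=W^u+W^v$ is positive semidefinite. It is also nonnegative for large $N$: we have $W^v\geq0$, and wherever $W^u_{ij}\neq0$, the value $f(\|x_i-x_j\|/R_i)$ is bounded below by a positive constant.

Put $Z'_{ij}=W_{ij}/\sqrt{n_in_j}$. By \eqref{eq:count}, the row sums of $Z'$ are at most $1+o(1)$, and they equal $1+o(1)$ at interior points. Moreover,
\begin{align*}
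\Tr(Z')&=\sum_i\frac{f(0)+o(1)}{n_i}=(s+o(1))K,\\
\lag D,Z'\rag&\leq(m_2(f)+o(1))\sum_iR_i^2=\big(s^{-2/d}J(f)+o(1)\big)\Theta^{1+2/d}Nh^2 .
\end{align*}
Multiply $Z'$ by $1-o(1)$ so that $e=\one-Z'\one\geq0$. Then $e_i\leq1$ for all $i$, and $e_i=o(1)$ uniformly at interior points.

For each cube $Q$ of a grid of side $h$, let $e_Q$ agree with $e$ on the data in $Q$ and vanish elsewhere. Add $e_Qe_Q^\top/\one^\top e_Q$ to $Z'$ whenever $e_Q\neq0$. There are $O(K)$ such terms, and they make every row sum equal to one. They add at most $\sum_Q\max_ie_Q(i)=o(K)$ to the trace, and at most $qh^2\,\one^\top e=o(Nh^2)$ to the cost.

Carry out this construction for $s=1-\eta$ and for $s=1+\eta$. For large $N$, a convex combination of the two matrices has trace exactly $K$. Since $\eta>0$ is arbitrary, the first claim follows. If $u=0$, the combination has a nonnegative factor with $O(K\eps^{-d})$ columns. This number is $o(m)$ for $\eps=(K/m)^{1/(2d)}$.
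\end{proof}

\subsection{Proofs of Theorems~\ref{thm:shape} and~\ref{thm:norm}}

Let $R$ be given by \eqref{def:R} or \eqref{def:R2}. To treat both problems at once, put $\Lambda_i=\gamma n_iR_i^2$ and define the \emph{excess} of a probability vector $y$ by
\[
E(y)=y^\top Dy+\sum_i\Lambda_i\,y(i)^2-\frac{2d+4}{d+4}\sum_iR_i^2\,y(i).
\]

\begin{lemma}[\bf Stability of a single field]\label{lem:stab}
There is a constant $c_1>0$ such that, uniformly over all probability vectors $y$,
\begin{equation}\label{eq:stab}
E(y)\geq c_1h^2\err(y)-o(h^2).
\end{equation}
If $E(y)=o(h^2)$, then with $z=z(y)$,
\begin{equation}\label{eq:good}
\sum_iy(i)\|x_i-z\|^2=O(h^2),\qquad\sum_i\Lambda_i\,y(i)^2=\frac{4R(z)^2}{d+4}+o(h^2).
\end{equation}
\end{lemma}
\begin{proof}
If $\sigma^2(y)>2\max_SR^2$, then $E(y)\geq2\max_SR^2$ by \eqref{eq:var}, and there is nothing more to prove. So assume $\sigma^2(y)\leq2\max_SR^2$. Write $c=c(y)$, $R=R(z)$ and $s=\|c-z\|/R$.

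Since $z$ is a nearest point, $\|c-z\|\leq\sigma(y)$ and $c-z\perp\T_z$. This gives the first bound in \eqref{eq:good}. By Chebyshev's inequality and continuity, $\sum_iR_i^2y(i)=R^2+o(h^2)$.

Let $G_i=(R^2-\|x_i-c\|^2)_+$. Using $\|x_i-c\|^2\geq R^2-G_i$ and completing the square, we obtain
\begin{equation}\label{eq:square}
E(y)\geq\Big[\frac{4R^2}{d+4}-\sum_i\frac{G_i^2}{\Lambda_i}\Big]+\sum_i\Lambda_i\Big(y(i)-\frac{G_i}{\Lambda_i}\Big)^2-o(h^2).
\end{equation}
By \eqref{eq:count} and the orthogonality of $c-z$ to $\T_z$,
\[
\sum_i\frac{G_i^2}{\Lambda_i}\leq\frac{R^2}\gamma\int_{\RR^d}(1-s^2-\|\xi\|^2)_+^2\dd\xi+o(h^2)=\frac{4R^2}{d+4}(1-s^2)_+^{2+d/2}+o(h^2).
\]
So the bracket in \eqref{eq:square} is at least $\frac{4R^2}{d+4}\min\{s^2,1\}-o(h^2)$.

The function $g$ is bounded and Lipschitz, and the vectors $(G_i/\Lambda_i)_i$ and $b_z$ have $O(n(z))$ nonzero entries. Hence
\[
n(z)\sum_i\Big(\frac{G_i}{\Lambda_i}-b_z(i)\Big)^2=O(\min\{s^2,1\})+o(1).
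\]
Since $\Lambda_i\gtrsim h^2n(z)$ for all $i$, the triangle inequality gives \eqref{eq:stab}.

If $E(y)=o(h^2)$, then both the bracket and the sum of squares in \eqref{eq:square} are $o(h^2)$. The second claim in \eqref{eq:good} follows from the triangle inequality for the norm weighted by $\Lambda_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shape}]
With the radius \eqref{def:R}, the number $\Lambda_i=\Lambda$ does not depend on $i$. Put $A=\kappa^{2/d}\Theta^{1+2/d}Nh^2$. Then
\begin{equation}\label{eq:A}
\sum_iR_i^2=(1+o(1))A,\qquad\Lambda K=\gamma\kappa A=\frac{4A}{d+4}.
\end{equation}

\medskip\noindent{\bf Step 1: Value and shape.}
Every feasible $Y$ satisfies $\sum_tw_ty_t=\one$ and $\sum_tw_t\|y_t\|^2=K$. Therefore $\sum_tw_t=N$ and
\[
\sum_tw_tE(y_t)=\lag D,YY^\top\rag-\Big(\frac{2d}{d+4}+o(1)\Big)A .
\]
Together with \eqref{eq:stab}, this proves the lower bound in (i). Proposition~\ref{prop:upper} with $f=f_0$ proves the upper bound, and also the sufficiency in (iv). For a nearly optimal sequence, the right side is $o(Nh^2)$, and (ii) follows from \eqref{eq:stab}.

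\medskip\noindent{\bf Step 2: Distribution.}
Fix a nearly optimal sequence and write $z_t=z(y_t)$. By Markov's inequality, there is $\eta_N\to0$ such that the neurons with $E(y_t)\leq\eta_Nh^2$ have total weight $(1-o(1))N$. Call these neurons \emph{good}. By \eqref{eq:good},
\begin{align*}
\Lambda\sum_{t\text{ good}}w_t\|y_t\|^2\phi(z_t)&=\frac4{d+4}\sum_{t\text{ good}}w_t\sum_iy_t(i)R_i^2\phi(x_i)+o(Nh^2)\\
&=\frac4{d+4}\sum_iR_i^2\phi(x_i)+o(Nh^2).
\end{align*}
Divide by $\Lambda K$ and recall that $w_t\|y_t\|^2=\|Y_t\|^2$. This proves (iii) with the sum restricted to good neurons. The choice $\phi=1$ then shows that the other neurons contribute $o(K)$ to $\sum_t\|Y_t\|^2=K$. This proves (iii).

\medskip\noindent{\bf Step 3: Necessary width.}
Suppose that $m=O(K)$ along a subsequence. For good $t$ we have $\|y_t-b_{z_t}\|_1=o(1)$ uniformly. Indeed, for a large constant $T$, the contribution of $B(z_t,Th)$ is $o(1)$ by \eqref{eq:stab} and the Cauchy--Schwarz inequality, and the rest is $O(T^{-2})$ by \eqref{eq:good}. Hence the numbers
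\[
\delta_i=\Big|1-\sum_{t\text{ good}}w_tb_{z_t}(i)\Big|
\]
have sum $o(N)$. Averaging over $x\in\M$ and using Markov's inequality, we find an interior point $x=x_N$ with
\[
\sum_{i:\ x_i\in B(x,R(x))}\delta_i=o(Nh^d),\qquad\#\{t:\ z_t\in B(x,3R(x))\}=O(1).
\]
Only these boundedly many templates can be nonzero on $B(x,R(x))$. For the good ones put $a_t=w_t/(\gamma n(z_t))$ and $e_t=(z_t-x)/R(x)$. The $a_t$ are bounded, because $w_t\|y_t\|^2\leq1$ by $YY^\top\preceq I$, and $\|y_t\|^2\gtrsim1/(Nh^d)$ by \eqref{eq:good}.

Apply \eqref{eq:count}, with equality, to $\phi(\xi)=g(\xi)\,|1-\sum_ta_tg(\xi-e_t)|$. Identify $\T_x$ with $\RR^d$ and pass to a subsequence along which all parameters converge. We obtain a finite sum with $a_t\geq0$ and
\[
\sum_ta_t\,g(\xi-e_t)=1\qquad\text{for all }\xi\in\RR^d\text{ with }\|\xi\|<1.
\]
Choose such a $\xi$ that lies on none of the spheres $\|\xi-e_t\|=1$. At least one term is positive there, so the left side has a strictly negative Laplacian at $\xi$. This contradiction completes the proof of (iv).
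\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:norm}]
Now $R=h$ and $\frac{2d+4}{d+4}R^2=\tau^2$. Let $P(Y)$ be the objective of \eqref{prog:norm}, and put
\[
A'=\sum_i\Lambda_i=(\gamma+o(1))N^2h^{d+2}\int_\M p^2 .
\]
Take $U$ from Lemma~\ref{lem:kernel} with $u=g/\gamma$, and divide it by $\max_i(W^u_{ii})^{1/2}=(\kappa+o(1))^{1/2}$. The result $Y$ is feasible. If $mh^d\to\infty$, it has at most $m$ columns when $\eps\to0$ slowly enough. Using \eqref{eq:count} at the interior points, we find
\[
P(Y)=\frac1\kappa\sum_in_i\big(\tau^2-h^2m_2(f_0)\big)+o(A')=(1+o(1))A' .
\]

On the other hand, every feasible $Y$ satisfies
\begin{equation}\label{eq:P}
\sum_tw_tE(y_t)=\sum_i\Lambda_i(YY^\top)_{ii}-P(Y)\leq A'-P(Y).
\end{equation}
Let $Y$ be a maximizer of any width. Decreasing a positive entry $Y_{it}$ preserves feasibility, so the partial derivative of $P$ in that entry is nonnegative. By \eqref{eq:var}, this gives $\|x_i-c(y_t)\|\leq\tau$. The entries of $YY^\top$ are thus at most one and vanish beyond distance $2\tau$. Hence $\sum_tw_t=\one^\top YY^\top\one=O(N^2h^d)$, and \eqref{eq:stab} and \eqref{eq:P} give $P(Y)\leq(1+o(1))A'$. This proves the first two claims.

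For a nearly optimal sequence, $\sum_tw_t\geq P(Y)/\tau^2\gtrsim N^2h^d$. The right side of \eqref{eq:P} is then $o(h^2)\sum_tw_t$, and the last claim follows from \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

\subsubsection{The limiting problem}

\begin{proposition}\label{prop:noncompact}
No minimizer of $J$ over $\F$ has compact support.
\end{proposition}
\begin{proof}
Suppose that $f$ is a compactly supported minimizer. We construct a dual certificate for $f$ and show that its support in the frequency domain is too small.

\medskip\noindent{\bf Step 1: Linearization.}
Put $\lambda=2m_2(f)/(d\,f(0))>0$ and $\beta=(1+2/d)\,m_2(f)$, and define
\[
\ell(\phi)=\lambda\phi(0)+\int(\|x\|^2-\beta)\,\phi(x)\dd x .
\]
Then $\ell(f)=0$. For $\phi\in\F$, the weighted arithmetic--geometric mean inequality gives
\[
m_2(\phi)+\lambda\phi(0)\geq\beta\,\big(J(\phi)/J(f)\big)^{\frac d{d+2}}\geq\beta .
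\]
By averaging over rotations and normalizing, $\ell(\phi)\geq0$ for every even continuous $\phi$ with $\phi\geq0$, $\widehat\phi\geq0$ and $\int(1+\|x\|^2)\phi<\infty$.

\medskip\noindent{\bf Step 2: The certificate.}
Let $\psi_0(x)=(1+\|x\|^2)^{-(d+3)/2}$. This is a mixture of Gaussians, and all its derivatives are integrable. So $\widehat\psi_0$ is nonnegative and decays faster than any power. Put $\psi=\psi_0+\widehat\psi_0$, which satisfies $\widehat\psi=\psi$.

Consider the real even continuous functions $\phi$ for which $\phi/\psi$ and $\widehat\phi/\psi$ are bounded. The map $\phi\mapsto(\phi/\psi,\widehat\phi/\psi)$ identifies them with a subspace of $C_b(\RR^d)\times C_b(\RR^d)$ that contains $(1,1)$. By Step 1, $\ell$ is a positive functional on this subspace. A norm-preserving Hahn--Banach extension is positive as well. By the Riesz representation theorem, its restriction to pairs that vanish at infinity is given by two finite positive measures. Dividing them by $\psi$, we obtain positive measures $\nu_1,\nu_2$ that integrate $\psi$ and satisfy
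\begin{equation}\label{eq:cert}
\ell(\phi)=\int\phi\dd\nu_1+\int\widehat\phi\dd\nu_2
\end{equation}
for all real even Schwartz functions. We may take both measures to be even. Then \eqref{eq:cert} holds for all Schwartz functions.

Apply \eqref{eq:cert} to the convolution of $f$ with a Gaussian density whose variance tends to zero. Fatou's lemma gives $\int f\dd\nu_1=\int\widehat f\dd\nu_2=0$. Hence $\nu_1(\{0\})=0$, and $\nu_2$ is concentrated on $\Sigma=\{\widehat f=0\}$.

\medskip\noindent{\bf Step 3: The set $\Sigma$ is thin.}
Since $f$ has compact support, the radial profile of $\widehat f$ is an entire function of exponential type, with value one at the origin. By Jensen's formula it has $O(t)$ zeros in $[0,t]$. So the $\delta$-neighborhood $\Sigma_\delta$ of $\Sigma$ occupies a fraction $O(\delta)$ of every large ball $B(0,t)$. Fix $\delta$ so that this fraction is at most $1/3$.

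Choose an even Schwartz function $\chi\geq0$ with $\chi(0)=1$, such that $\widehat\chi$ is nonnegative and supported in $B(0,\delta)$. For instance, let $\widehat\chi$ be a multiple of the self-convolution of a small, smooth, even, nonnegative bump. The function
\[
F(\xi)=\int\widehat\chi(\zeta-\xi)\dd\nu_2(\zeta)
\]
is nonnegative and vanishes outside $\Sigma_\delta$. Let $\nu$ be the finite positive measure $\chi\nu_1$. Apply \eqref{eq:cert} to $\phi(x)=\chi(x)e^{2\pi\mathrm{i}\, x\cdot\xi}$. By the Riemann--Lebesgue lemma, $F$ is bounded and
\begin{equation}\label{eq:F}
\lambda-F(\xi)=\widehat\nu(\xi)+o(1)\qquad\text{as }\|\xi\|\to\infty .
\end{equation}

\medskip\noindent{\bf Step 4: A third-moment bound.}
Write $\operatorname{Av}_t$ for the average over $B(0,t)$. For any finite measure $\pi$, dominated convergence gives $\operatorname{Av}_t\widehat\pi\to\pi(\{0\})$ as $t\to\infty$. Applying this to $\nu$ and to $\nu*\nu*\nu$, we get from \eqref{eq:F}
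\[
\operatorname{Av}_tF\to\lambda,\qquad\operatorname{Av}_t(\lambda-F)^3\to(\nu*\nu*\nu)(\{0\})\geq0 .
\]
Since $F\geq0$, we have pointwise
\[
\lambda^3-\tfrac14F^3-(\lambda-F)^3=\tfrac34F(F-2\lambda)^2\geq0 .
\]
Therefore $\limsup_t\operatorname{Av}_tF^3\leq4\lambda^3$. H\"older's inequality on $\Sigma_\delta$ now gives
\[
\lambda=\lim_t\operatorname{Av}_tF\leq(4\lambda^3)^{1/3}\,(1/3)^{2/3}<\lambda,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:dense}
The infimum of $J$ over realizable functions equals $C_d^*$.
\end{lemma}
\begin{proof}
Let $f\in\F$. We modify it three times. Each modification changes the integral, the second moment and the value at the origin by arbitrarily small amounts, and we normalize at the end.

First, let $f_1(x)=f(x)e^{-\eps\|x\|^2}$ with $\eps$ small. Then $\widehat f_1$ is nonnegative and smooth, and all its derivatives are bounded.

Second, let $f_2=f_1*\Gamma+\eta\Gamma$. Here $\Gamma$ is a narrow radial Gaussian density, and $\eta>0$ is chosen small after $\Gamma$. The square root of $\widehat f_2=(\widehat f_1+\eta)\widehat\Gamma$ is a Schwartz function. Thus $f_2=u_0*u_0\geq0$ for a real radial Schwartz function $u_0$.

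Third, let $u$ be $u_0$ times a continuous radial cutoff with values in $[0,1]$, equal to one on $B(0,T/2)$ and to zero outside $B(0,T)$. By the Cauchy--Schwarz inequality, $\sup|u*u-f_2|=o(T^{-d-3})$ as $T\to\infty$. Fix a continuous, radial, compactly supported $v_0\geq0$ with $v_0*v_0\geq1$ on $B(0,3)$. Put $v(x)=T^{-d-3/2}v_0(x/T)$, so that
\[
(v*v)(x)=T^{-d-3}(v_0*v_0)(x/T).
\]
For large $T$, the function $u*u+v*v$ is positive on $B(0,3T)$ and nonnegative everywhere. It is supported in a ball of radius $O(T)$, on which it differs from $f_2$ by $O(T^{-d-3})$. Hence its integral, second moment and value at the origin tend to those of $f_2$.
\end{proof}

\subsubsection{From the SDP to the limiting problem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sdp}]
The function $f_0$ has compact support, so Proposition~\ref{prop:noncompact} gives $C_d^*<J(f_0)=C_d$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:dense} give the upper bound in (i).

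Let $Z$ be a nearly optimal sequence, and use the radius \eqref{def:R}. Define a rotation-invariant probability measure $\mu_N$ on $\RR^d$ by requiring, for radial $\phi$,
\[
\int\phi\dd\mu_N=\frac{\sum_{i,j}R_i^2Z_{ij}\,\phi(\|x_i-x_j\|/R_i)}{\sum_iR_i^2}.
\]
By \eqref{eq:A}, its second moment is $(1+o(1))\lag D,Z\rag/A$, which is bounded. So every subsequence has a further subsequence along which $\mu_N$ converges weakly to a probability measure $\mu$. We claim that $\mu$ has a density $f\in\F$ with $f(0)\leq\kappa$.

Let $\phi\geq0$ be continuous, radial and compactly supported. We use $Z_{ij}\leq(Z_{ii}+Z_{jj})/2$. In the terms with $Z_{jj}$ we replace $R_i$ by $R_j$, at a total cost of $K\cdot O(Nh^d)\cdot o(h^2)=o(A)$. Since $R_i^2n_i=\Lambda/\gamma$, \eqref{eq:count} and \eqref{eq:A} give
\[
\sum_{i,j}R_i^2Z_{ij}\,\phi\Big(\frac{\|x_i-x_j\|}{R_i}\Big)\leq\sum_iZ_{ii}R_i^2n_i\int\phi+o(A)=\kappa A\int\phi+o(A).
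\]
Thus $\mu$ has a radial density $f\leq\kappa$.

Next, let $u$ be continuous, radial and compactly supported. Both $Z$ and $W^u$ are positive semidefinite, and $Z$ is nonnegative with entry sum $N$. By Lemma~\ref{lem:kernel},
\[
0\leq\sum_{i,j}Z_{ij}R_iR_jW^u_{ij}=A\int u*u\dd\mu_N+o(A).
\]
Hence $\int\widehat u^{\,2}\widehat f=\int(u*u)f\geq0$. By density this holds for all real radial $u\in L^2$. Taking $\widehat u$ to be the indicator of an annulus shows that $\widehat f\geq0$. Testing against Gaussians and using $f\leq\kappa$ gives $\int\widehat f\leq\kappa$. So $f$ has a continuous version with $f(0)\leq\kappa$. Its second moment is finite by lower semicontinuity, and the claim is proved.

Along the subsequence we now have
\[
C_d^*\leq J(f)\leq\kappa^{2/d}\liminf\int\|x\|^2\dd\mu_N=\liminf\frac{\lag D,Z\rag}{\Theta^{1+2/d}Nh^2}\leq C_d^* .
\]
This proves the formula in (i). For large $N$, the value of \eqref{prog:sdp} is therefore smaller than the value in Theorem~\ref{thm:shape}(i), so no minimizer is completely positive.

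The same chain of inequalities shows that every limit $f$ minimizes $J$. Suppose that (ii) fails for some $T$. Along a subsequence, the mass of $\mu_N$ outside the fixed ball of radius $Th/\min_SR$ then tends to zero. A limit along this subsequence is a compactly supported minimizer of $J$, which contradicts Proposition~\ref{prop:noncompact}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Awasthi15} P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward. Relax, no need to round: integrality of clustering formulations. In \emph{ITCS}, 2015.
\bibitem{Balla23} I.~Balla. Small codes. arXiv:2305.19047, 2023.
\bibitem{ChenYang21} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory}, 67, 2021.
\bibitem{CohnElkies03} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. \emph{Annals of Mathematics}, 157, 2003.
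\bibitem{Epanechnikov69} V.~A. Epanechnikov. Non-parametric estimation of a multivariate probability density. \emph{Theory of Probability and Its Applications}, 14, 1969.
\bibitem{Iguchi17} T.~Iguchi, D.~G. Mixon, J.~Peterson, and S.~Villar. Probably certifiably correct k-means clustering. \emph{Mathematical Programming}, 165, 2017.
\bibitem{Kulis07} B.~Kulis, A.~C. Surendran, and J.~C. Platt. Fast low-rank semidefinite programming for embedding and clustering. In \emph{AISTATS}, 2007.
\bibitem{Li20} X.~Li, Y.~Li, S.~Ling, T.~Strohmer, and K.~Wei. When do birds of a feather flock together? k-means, proximity, and conic programming. \emph{Mathematical Programming}, 179, 2020.
\bibitem{LingStrohmer20} S.~Ling and T.~Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. \emph{Foundations of Computational Mathematics}, 20, 2020.
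\bibitem{PengWei07} J.~Peng and Y.~Wei. Approximating k-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 18, 2007.
\bibitem{Rankin55} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 2, 1955.
\bibitem{Sengupta18} A.~M. Sengupta, M.~Tepper, C.~Pehlevan, A.~Genkin, and D.~B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. In \emph{NeurIPS}, 2018.
\bibitem{Tepper18} M.~Tepper, A.~M. Sengupta, and D.~Chklovskii. Clustering is semidefinitely not that hard: nonnegative SDP for manifold disentangling. \emph{Journal of Machine Learning Research}, 19, 2018.
\bibitem{Xu25} P.~Xu, C.-Y. Hou, X.~Chen, and R.~Y. Zhang. Scalable second-order Riemannian optimization for K-means clustering. arXiv:2509.21675, 2025.
\bibitem{Zador82} P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory}, 28, 1982.
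\bibitem{Zhuang24} Y.~Zhuang, X.~Chen, Y.~Yang, and R.~Y. Zhang. Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming. In \emph{ICLR}, 2024.
\end{thebibliography}

\end{document}
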